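# Universal Prediction with Limited Training Data: The Optimal Rate for All Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2002, J. Ziv proposed to compare a universal predictor, trained on $N+1$ letters, with a predictor that knows the source but sees only the longest suffix of the past that occurs in a training sequence of about $n$ letters. For Markov sources of order below $n^{1/3}$, he stated an excess error with leading term $(n/N)^{1/5}$.

We give a single polynomial-time randomized predictor whose excess error is $O(\sqrt{n/N})$ for all $n$ at once, and we show that this rate is optimal. When the suffix is matched in an independent training sequence, the bound holds for every stationary source, with no Markov, mixing or entropy assumption.

When the suffix is matched in the source's own past, the bound holds up to explicit mixing terms. Some such terms are necessary: over all stationary sources, the minimax excess error in this second problem is of order $\log n/\log N$.

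## 1 Introduction

Let $\ldots,X_{-1},X_0,X_1,\ldots$ be a stationary source with unknown law on an alphabet $\mathbf A$ of size $A\ge2$, and write $X_i^j=X_i\cdots X_j$. A predictor $g$, which may be randomized, observes $X_{-N}^0$. Its error is

$$P_e(g)=\Pr[g(X_{-N}^0)\ne X_1].$$

For a statistic $S$ of the past, the least error attainable from $S$ when the law is known is

$$P_{\min}(S)=\min_f\Pr[f(S)\neq X_1].$$

Let $S_n$ be the longest suffix of $X_{-n}^0$, possibly empty, that occurs in $X_{-n}^{-1}$. The benchmark of Ziv [1, Restriction 1] is

$$P_n^{\rm self}=P_{\min}(S_n).$$

Theorem 1 of [1] concerns Markov sources of order $O(n^{1/3-3\delta})$ that satisfy an entropy condition. It states that, with $n=N/(1+T_2^5)$, a majority vote among $T_2$ recurrences has error at most

$$P_n^{\rm self}+O(1/T_2)+O(T_2n^{-\delta}\log N).\tag{1}$$

The argument passes through a second benchmark, $P_n^{\rm ind}$, in which the suffix is matched in an independent realization. A correction to [1] appeared in [2]. We have not had access to it, and our comparisons refer to the 2002 text.

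Pattern-matching prediction of mixing sources was also studied in [3]. For individual sequences and context trees with $s$ leaves, the predictor of Ziv and Merhav [4] has excess error $O((s/N)^{1/3})$, and weighting over prunings [5] gives $O(\sqrt{s/N})$. The averaging device of [6], [7] carries such bounds over to stationary sources without any mixing assumption. However, the tree of substrings of an $n$-letter text can have order $n^2$ nodes, so these bounds require $N\gg n^2$ when applied to it.

We replace the size of the tree by its *width*, which is at most $n$ for such a text and may be finite even for an infinite tree. This gives

$$P_e\le P_n^{\rm ind}+C\sqrt{An/N}$$

for every stationary source (Theorem 1), with a matching converse for each fixed alphabet (Theorem 2). We also determine the order of the minimax excess over $P_n^{\rm self}$ when only stationarity is assumed (Theorem 3).

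Throughout, $C$ and $c$ are positive constants, absolute unless stated otherwise, whose values may change.

## 2 Main Results

A *dictionary* is a nonempty set $W$ of finite words that contains every substring of each of its words. It may be infinite. Its *width* is the largest number of words in $W$ none of which is a prefix of another. A *context* of $W$ is a word $aw\notin W$ with $a\in\mathbf A$ and $w\in W$.

Let $S_W$ be the shortest suffix of $X_{-\infty}^0$ that is not in $W$, or the whole past if there is no such suffix. Thus $S_W$ is the longest match together with one more letter.

The substrings of a word $y$ of length $n$ form a dictionary $W(y)$. Its width is at most $n$, since every substring is a prefix of one of the $n$ nonempty suffixes of $y$. Let $Y=Y_1^n$ be emitted by an independent copy of the source. Up to indexing, the benchmark of [1, Restriction 2] is

$$P_n^{\rm ind}=E_Y\,P_{\min}(S_{W(Y)}).$$

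To relate the two benchmarks, let $\beta(\tau)$ be the total variation distance between the joint law of $(X_{-\infty}^{-\tau},X_0^\infty)$ and the product of its marginals. For $0<\alpha\le1$, consider the condition

$$\Pr[X_1=a\mid X_{-\infty}^0]\le A^{-\alpha}\quad\text{a.s., for every }a\in\mathbf A.\tag{2}$$

**Lemma 1** *If (2) holds, then for every $n\ge2$ and every integer $\tau\ge(2/\alpha)\log_An$,*

$$P_n^{\rm ind}\le P_n^{\rm self}+\beta(\tau)+4A\left(\frac{\tau}{n^\alpha}\right)^{1/(1+\alpha)}.$$

All proofs are in the Appendix.

**Discussion:**

1. Lemma 1 takes the place of [1, Lemma 1] and follows its plan, which is to discard recent matches and decouple the remote past. It puts no restriction on the order of the source. Every Markov source with positive transition probabilities satisfies (2) for some $\alpha$ and has exponentially decaying $\beta$.

2. In view of the lemma, both benchmarks can be approached by competing with all dictionaries of width $n$. The next section does this with no assumption beyond stationarity.

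## 3 A Universal Prediction Algorithm

We first describe a sequential rule for a word $x_1^T$, where $T=N+2$. At time $t$ it has seen $x_1^{t-1}$ and outputs a distribution $q_t$ on $\mathbf A$. Its loss is $1-q_t(x_t)$. Let $e_a$ be the unit vectors of $\mathbb R^{\mathbf A}$, let $0$ be a fixed letter, and let $\|\cdot\|$ be the Euclidean norm.

A word is *present* at time $t$ if it is a suffix of $x_1^{t-1}$. The index $k$ always ranges over the powers of two $1,2,4,\ldots$ up to $T$.

Let $F_k(t)$ be the set of words that are present at $k$ or more of the times $1,\ldots,t$. When nonempty, it is a tree rooted at the empty word, in which the parent of $aw$ is $w$. A *fork* is a node with at least two children.

At the time when $v$ first enters $F_k(t)$, let $d_k(v)$ be its distance from the nearest proper ancestor that is the root or a fork at that time. This number is never updated. For the empty word put $d_k=1$.

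Given a parameter $m$, do the following at time $t$.

1. Call $(v,k)$ *active* if $v$ is present for the $(k+i)$-th time, for some $1\le i\le k$. For each active pair put
$$\pi_{v,k}=\frac{\min\{1,km/T\}}{d_k(v)^2},\qquad s=\frac1{2\sqrt k}\sum_{t'}r_{t'},\qquad y_t^{v,k}=\pi_{v,k}\,e^{-2i/k}\,\frac{\sinh\|s\|}{\|s\|}\,s.$$
The sum is over the earlier times at which this pair was active, and $y_t^{v,k}=0$ if $s=0$.

2. Let $z_t=e_0+\sum y_t^{v,k}$, summed over the active pairs. Output the Euclidean projection $q_t$ of $z_t$ on the probability simplex.

3. On seeing $x_t$, set $r_t=e_{x_t}-\nu_t$. Here $\nu_t=(z_t-q_t)/\|z_t-q_t\|$, or $\nu_t=0$ if $z_t=q_t$.

The predictor $g^*$ is obtained in two more steps.

4. Run the rule for each $m=2,4,\ldots,2^{\lceil\log_2T\rceil}$. Combine the outputs by exponential weighting, with initial weights proportional to $1/m$ and learning rate $T^{-1/2}$.

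5. Draw $J$ uniformly from $\{1,\ldots,T\}$. Run the combined rule on the last $J-1$ letters of $X_{-N}^0$, and draw the prediction of $X_1$ from its $J$-th output.

At each time it suffices to traverse the path of present words once for each $k$ and each $m$. The total cost is $O(AN^2\log N)$ real operations.

**Theorem 1** *For every stationary source and all $n,N\ge1$, the following hold.*

1. *For every dictionary $W$ of width at most $n$,*
$$P_e(g^*)\le P_{\min}(S_W)+C\sqrt{An/N}.$$

2. *In particular,*
$$P_e(g^*)\le P_n^{\rm ind}+C\sqrt{An/N}.$$

3. *Under the hypotheses of Lemma 1,*
$$P_e(g^*)\le P_n^{\rm self}+C\sqrt{An/N}+\beta(\tau)+4A(\tau/n^\alpha)^{1/(1+\alpha)}.$$

The next theorem shows that the rate is optimal and that the mixing terms cannot be dropped.

**Theorem 2**

1. *Let $n_0\le n\le N$, where $n_0$ is an absolute constant. For every predictor $g$ there is a stationary binary Markov source, of order at most $\log_2n$ and with transition probabilities in $[1/4,3/4]$, such that*
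$$P_e(g)\ge\max\{P_n^{\rm ind},P_n^{\rm self}\}+c\sqrt{n/N}.$$

2. *Let $A\ge4$ be even and let $\delta>0$. There are $\alpha,c>0$, depending only on $A$ and $\delta$, such that the following holds for infinitely many $N$. For every predictor $g$, some stationary Markov source of order $O(\log N)$ with positive transition probabilities satisfies (2) and $\beta(\lfloor N^{\alpha+\delta}\rfloor)\le1/N$, and yet*
$$P_e(g)\ge P_n^{\rm self}+c\qquad\text{for all }n\ge N^{2/3}.$$

**Theorem 3** *Let $\Delta(n,N)=\inf_g\sup\,[P_e(g)-P_n^{\rm self}]$, where the supremum is over all stationary sources on $\mathbf A$. For $2\le n\le N$,*

$$\Delta(n,N)\le C_A\,\frac{\log n}{\log N},$$

*where $C_A$ depends only on $A$. If $A\ge4$, $N$ is large and $(\log_2N)^{20}\le n\le N$, then also $\Delta(n,N)\ge c\log n/\log N$.*

**Discussion:**

1. With $n=N/(1+T_2^5)$, the term $O(1/T_2)$ of (1) becomes $O(T_2^{-5/2})$. To make this term $\varepsilon$, one needs $N$ of order $n/\varepsilon^2$ in place of $n/\varepsilon^5$. The predictor is given none of $n,\alpha,\tau$.

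2. The sources in Theorem 2(2) satisfy the hypotheses of the 2002 statement of (1), since (2) implies its entropy condition. Taking $T_2$ to be a large constant shows that (1) cannot hold on that class with constants independent of the source. This is why the hypotheses of Theorem 1(3) differ from those of [1].

3. The exponent $\alpha$ in Theorem 1(3) cannot be raised in general. Suppose $n=N^{1-o(1)}$ and $n=o(N)$. Mixing within $N^{\alpha-\delta}$ steps gives vanishing excess error, whereas by Theorem 2(2) mixing within $N^{\alpha+\delta}$ steps need not.

4. Theorem 1(1) covers other natural benchmarks. The words of probability at least $1/n$ form a dictionary of width at most $n$. So do the prefixes of the internal nodes of a context tree with $n$ internal nodes.

   The dictionary $\{0^j:j\ge0\}$ has width one. Hence, on every stationary binary renewal process, $g^*$ is within $O(N^{-1/2})$ of the Bayes error given the infinite past. The optimal divergence bounds of [7], [8] give only $O(N^{-1/4})$ through Pinsker's inequality.

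5. Randomization is necessary in Theorem 1(1) and (2), by Cover's argument [9]. The binary recursion that always contradicts a given deterministic predictor has a periodic orbit. A uniform shift of this orbit is a stationary source on which that predictor has error one.

6. Several tools are borrowed. Rules that are active only part of the time come from [10], and contexts are grown according to their counts in [4]. Step 1 uses a betting potential of the kind studied in [11]; such potentials are combined with finite context trees in [12]. The addition of outputs is from [13], the projection and the vector $r_t$ are from [14], and Step 5 is from [6], [7]. The new ingredients are the sparse representation in Lemma A2 and the weights $d_k(v)^{-2}$, which exploit it without a logarithmic loss.

## Appendix

We use two standard facts.

*Recurrence.* In a stationary sequence taking at most $Q$ values,

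$$\Pr[\text{a given term differs from all the }q\text{ preceding terms}]\le Q/(q+1).\tag{3}$$

Indeed, these probabilities are nonincreasing in $q$, and their sum over $0,\ldots,q$ is the expected number of distinct values among $q+1$ terms.

*Exponential weighting* [15, Chapter 2]. With losses in $[0,1]$ and learning rate $\eta$, the loss over $T$ rounds exceeds that of an expert of normalized initial weight $\omega$ by at most

$$\eta^{-1}\ln(1/\omega)+\eta T/8.\tag{4}$$

### Proof of Lemma 1

Put $\xi=(\tau n^{-\alpha})^{1/(1+\alpha)}$, so that $\xi\ge1/n$. We may assume $4A\xi<1$, and then $\tau\le n/8$. By (2), applied letter by letter, the last $i$ letters repeat at any specified lag with probability at most $A^{-\alpha i}$.

Let $S'$ be the longest suffix of $X_{-\tau}^0$ that occurs in $X_{-n}^{-2\tau}$. Let $i=\lceil\log_A(n\xi)\rceil$, so that $i\le A^i\le An\xi\le n/4$. If $S'\ne S_n$, one of three events occurs:

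- $|S_n|>\tau$. This has probability at most $nA^{-\alpha\tau}\le1/n\le\xi$.
- $|S_n|<i$. By (3), this has probability at most $A^i/(n-i+2)\le2A\xi$.
- The last $i$ letters repeat at a lag below $2\tau$. This has probability at most $2\tau(n\xi)^{-\alpha}=2\xi$.

Hence $\Pr[S'\ne S_n]\le4A\xi$.

Now replace $X_{-n}^{-2\tau}$ by $Y_1^{n-2\tau+1}$ in the definition of $S'$, and call the result $S''$. The laws of $(S',X_1)$ and $(S'',X_1)$ are within $\beta(\tau)$ in total variation. Since $S''\in W(Y)$, it is determined by $Y$ and $S_{W(Y)}$. Thus, for every $f$,

$$P_n^{\rm ind}\le\Pr[f(S'')\ne X_1]\le\Pr[f(S_n)\ne X_1]+\beta(\tau)+4A\xi.\qquad\blacksquare$$

### Dictionaries of bounded width

Call $W$ *extendable* if for each $w\in W$ there is a letter $b$ with $wb\in W$.

**Lemma A1** *Every dictionary of width at most $n$ is contained in an extendable dictionary of width at most $n$.*

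**Proof:** If $W$ contains only the empty word, use $\{0^j:j\ge0\}$. Otherwise $W$, ordered by the prefix relation, has at most $n$ maximal chains. Each spells a nonempty word $\zeta_i$, finite or infinite, whose first letter we call $a_i$.

Deleting $a_i$ from $\zeta_i$ leaves a prefix, possibly the whole, of some $\zeta_{\phi(i)}$. Put

$$\zeta_i'=a_i\,a_{\phi(i)}\,a_{\phi(\phi(i))}\cdots.$$

By induction on length, every finite prefix of $\zeta_i$ is a prefix of $\zeta_i'$. The family of infinite words $\zeta_i'$ is closed under deletion of the first letter. Their finite prefixes therefore form the required dictionary. ∎

Fix $x_1^T$. Let $c(v)$ count the times $t\le T$ at which $v$ is present, and let $c(v,b)$ count those at which also $x_t=b$. A set of words is *suffix-free* if no member is a suffix of another. At most one member of such a set is present at any time, so the counts of its members sum to at most $T$.

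The contexts of $W$ form a suffix-free set. Any rule that depends only on the context makes at least

$$L(W)=\sum_{v\text{ a context of }W}\big(c(v)-\max_bc(v,b)\big)$$

errors. The next lemma writes an almost optimal rule as a small tree of defaults together with a sparse set of exceptions.

**Lemma A2** *Let $W$ be extendable, of width at most $n$, and let $m\ge5An$. There are disjoint finite suffix-free sets $D,E$, and for each $v\in D\cup E$ a vector $u_v$ with $\|u_v\|\le\sqrt2$ and an integer $j(v)\ge1$, with the following properties.*

*(a) At every time $t$, the vector*
$$\bar u_t=e_0+\sum_{v\in D\cup E\text{ present at }t}u_v$$
*is one of the $e_a$, and $\sum_t(1-\bar u_t(x_t))\le L(W)+n$.*

*(b) Let $G_k=\{v\in D\cup E:c(v)\ge k\}$ and $\rho=km/T$. Then $\sum_{v\in G_k}j(v)\le3m/\rho$. If $\rho\le1$, then also $|G_k|\le m(2+\log_2(1/\rho))$.*

*(c) For every integer $h\ge1$, the words with $j(v)\le h$ have at most $mh$ distinct suffixes in all.*

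**Proof:** Let $R$ be the set of words of $W$ with at least two one-letter right extensions in $W$. These are the right-special words of combinatorics on words. The set $R$ is closed under taking suffixes. For $w\in W\setminus R$, let $b(w)$ be the unique letter with $wb(w)\in W$. If $w'$ is a suffix of $w$ and $w'\notin R$, then $b(w')=b(w)$.

There are at most $n$ words of each length in $W$, and every word extends. Hence $\sum_{r\in R}(\deg r-1)\le n-1$, where $\deg r$ is the number of extensions of $r$. It follows that $|R|\le n-1$ and that the suffix-closed set

$$H=\{\text{the empty word}\}\cup\{rb\in W:r\in R,\ b\in\mathbf A\}$$

has fewer than $2n$ members.

*Chains.* The *head* of $w\in W$ is its longest prefix in $H$. Its *offset* is the number of letters after the head. If $w$ has positive offset, then $w=w'b(w')$ with $w'\notin R$. So a word is determined by its head and offset. Since $H$ is suffix-closed, passing to a suffix does not increase the offset.

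Suppose that $aw$ is a context and that $w=w'b(w')$ has positive offset. Then $aw'$ is also a context. Otherwise $aw'\in W$ would have an extension in $W$, and that extension could only be $aw$.

Group the contexts $aw$ by the letter $a$ and the head of $w$. This gives at most $2An$ *chains* $v_1,v_2,\ldots$, finite or infinite, in which $v_j=aw_j$, the offset of $w_j$ is $j-1$, and $v_{j+1}=v_jb(w_j)$. Along a chain,

$$c(v_{j+1})\le c(v_j,b(w_j))\le c(v_j).\tag{5}$$

*Defaults and exceptions.* For a context $v$, let $f(v)$ be a letter maximizing $c(v,\cdot)$.

Let $D$ consist of the words outside $R$ all of whose proper suffixes lie in $R$. It is suffix-free, and $|D|\le\max\{1,A|R|\}\le An$. Each $v\in D$ either lies in $W\setminus R$ or is a context. Put $u_v=e_{b(v)}-e_0$ in the first case and $u_v=e_{f(v)}-e_0$ in the second. In both cases put $j(v)=1$.

Let $E$ consist of the contexts $v=aw$ with $w\notin R$ and $c(v,f(v))>c(v,b(w))$. For these put $u_v=e_{f(v)}-e_{b(w)}$, and let $j(v)$ be the position of $v$ in its chain.

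*Proof of (a).* Suppose a context $v=aw$ is present. If $w\in R$, then $v\in D$. If $w\notin R$, then $w$ has exactly one suffix in $D$, and that suffix contributes $e_{b(w)}-e_0$. In either case $\bar u_t$ selects a fixed maximizer of $c(v,\cdot)$. Such times contribute exactly $L(W)$ errors.

At all other times $x_1^{t-1}\in W$. At most $n-1$ of these times have $x_1^{t-1}\in R$, and then $\bar u_t=e_0$. At the rest, $\bar u_t$ selects $b(x_1^{t-1})$. This is wrong only if $x_1^t\notin W$, which happens at most once among these times.

*Proof of (b).* By (5), counts never increase along a chain, and they fall by more than half after each member of $E$. Read backwards, the members of $E\cap G_k$ in one chain therefore have counts at least $k,2k,4k,\ldots$.

Let $T'$ be the sum of all counts in this chain. Monotonicity gives $j\le T'/c(v_j)$, so the positions of those members sum to at most $2T'/k$. The numbers $T'$ of all the chains sum to at most $T$, and $|D\cap G_k|\le T/k$. Hence $\sum_{G_k}j(v)\le3T/k=3m/\rho$.

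At most $m$ members of $E$ have count at least $T/m$. If $\rho\le1$, each chain has at most $1+\log_2(1/\rho)$ members of $E$ with count in $[k,T/m)$. Adding $|D|\le An$ gives the second bound.

*Proof of (c).* Each suffix in question lies in $D\cup R$, or is among the first $h$ members of a chain, or is a word of $W$ with offset below $h$. The total is at most $An+n+2Anh+2nh\le mh$. ∎

### The weights and the potential

**Lemma A3** *For each $k$:*

*(a) $\sum_{v\in F_k(T)}d_k(v)^{-2}\le5T/k$.*

*(b) If $V\subseteq F_k(T)$ is suffix-free, then $\sum_{v\in V}d_k(v)$ is at most the number of distinct suffixes of the words in $V$.*

**Proof:** (a) The leaves of $F_k(T)$ form a suffix-free set, so there are at most $T/k$ of them. The nonroot nodes thus split into at most $2T/k$ unbranched paths, each hanging from the root or a fork and ending at the next fork or leaf. A fork at an earlier time is still a fork at time $T$. Hence the $i$-th node of such a path has $d_k\ge i$. The sum is at most $1+(2T/k)\sum_i i^{-2}\le5T/k$.

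(b) We may assume that $V$ does not contain the empty word. Its members enter $F_k$ at distinct times, and we take them in that order. For $v\in V$, let $w$ be the longest suffix of $v$ that is empty or is a suffix of an earlier member. Since $V$ is suffix-free, $w$ is a proper suffix of $v$, and it is the root or a fork when $v$ enters. Thus $d_k(v)\le|v|-|w|$, which is the number of new nonempty suffixes contributed by $v$. ∎

**Lemma A4** *Fix $(v,k)$ and write $\pi=\pi_{v,k}$. For every $u$ with $\|u\|\le\sqrt2$,*

$$\sum_{t:\,(v,k)\text{ active}}\langle r_t,u-y_t^{v,k}\rangle\le2\pi\sqrt k+3\sqrt k\,\big(3+\ln(1/\pi)\big)\mathbf 1\{u\ne0\}.$$

**Proof:** The Hessian of $\Phi(s)=\cosh\|s\|$ has eigenvalues $\cosh\|s\|$ and $\sinh\|s\|/\|s\|$, both at most $\Phi(s)$. Since $\|r_t\|\le2$, each increment $\delta=r_t/(2\sqrt k)$ has norm at most $k^{-1/2}\le1$. Taylor's formula gives

$$\Phi(s+\delta)\le\Big(1+\frac e{2k}\Big)\Phi(s)+\langle\nabla\Phi(s),\delta\rangle\le e^{2/k}\Phi(s)+\langle\nabla\Phi(s),\delta\rangle.$$

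At the $i$-th active time, $y_t^{v,k}=\pi e^{-2i/k}\nabla\Phi(s)$. Multiply the inequality by $e^{-2i/k}$ and sum over the at most $k$ active times. With $s$ now denoting the final value,

$$\sum_t\langle r_t,y_t^{v,k}\rangle\ge2\pi\sqrt k\,\big(e^{-2}\Phi(s)-1\big).$$

This settles the case $u=0$. In general $\sum_t\langle r_t,u\rangle\le2\sqrt{2k}\,\|s\|$, and

$$\sqrt2\,\|s\|-\tfrac12\pi e^{\|s\|-2}\le\sqrt2\,\ln(2\sqrt2\,e/\pi)\le\sqrt2\,\big(3+\ln(1/\pi)\big).\qquad\blacksquare$$

### Proof of Theorem 1

Enlarging $W$ cannot increase $P_{\min}(S_W)$. By Lemma A1 we may therefore take $W$ to be extendable. We may also assume $5An\le T$. Let $m$ be the power of two in $[5An,10An)$, and consider Steps 1–3 with this $m$.

For $u$ in the simplex, the projection property gives

$$\langle\nu_t,z_t-u\rangle\ge\|z_t-q_t\|\ge z_t(x_t)-q_t(x_t).$$

Hence $u(x_t)-q_t(x_t)\le\langle r_t,u-z_t\rangle$. Apply this with $u=\bar u_t$ from Lemma A2.

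The first time a word $v\in D\cup E$ is present contributes $\langle r_t,u_v\rangle\le3$. At each later time when it is present, exactly one pair $(v,k)$ is active. Apply Lemma A4 to every pair, with $u=u_v$ for $v\in D\cup E$ and $u=0$ otherwise. This gives

$$\sum_t\big(\bar u_t(x_t)-q_t(x_t)\big)\le3|G_1|+2\sum_k\sqrt k\sum_{v\in F_k(T)}\pi_{v,k}+3\sum_k\sqrt k\,Q_k,\tag{6}$$

where

$$Q_k=\sum_{v\in G_k}\big(3+\ln(1/\pi_{v,k})\big).$$

The first term of (6) is at most $Q_1$. Write $\rho=km/T$. By Lemma A3(a), the $k$-th term of the middle sum contributes at most

$$10\sqrt{mT}\,\min\{\rho,1/\rho\}^{1/2}.\tag{7}$$

To bound $Q_k$, apply Lemma A3(b) within $D$ and within $E$ separately. By Lemma A2(c), the sum of $d_k(v)$ over $v\in G_k$ with $j(v)\le h$ is at most $2mh$. Grouping the words according to $2^i\le j(v)<2^{i+1}$ yields

$$\sum_{v\in G_k}\frac{d_k(v)}{j(v)^2}\le\sum_{i\ge0}4^{-i}\cdot2m\,2^{i+1}=8m.\tag{8}$$

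Abbreviate $d=d_k(v)$ and $j=j(v)$. Use $\ln d=\ln(d/j^2)+2\ln j$ and $\ln x\le x$.

If $\rho\le1$, then $\ln(1/\pi_{v,k})\le5\ln(1/\rho)+2d/j^2+4\rho j$. By (8) and Lemma A2(b),

$$Q_k\le m\big(2+\log_2(1/\rho)\big)\big(3+5\ln(1/\rho)\big)+28m.$$

If $\rho>1$, then $\ln(1/\pi_{v,k})\le2\ln\rho+2d/(\rho j^2)+4j$. Since $|G_k|\le\sum_{G_k}j(v)\le3m/\rho$,

$$Q_k\le(m/\rho)(37+6\ln\rho).$$

As $m\sqrt k=\sqrt{mT\rho}$, both cases give

$$\sqrt k\,Q_k\le C\sqrt{mT}\,\min\{\rho,1/\rho\}^{1/2}(1+|\ln\rho|)^2.\tag{9}$$

The values of $\rho$ form a geometric progression of ratio two, so (7) and (9) sum over $k$ to at most $C\sqrt{mT}$. By (4), Step 4 adds at most $(\ln m+1)\sqrt T$. Together with Lemma A2(a), this shows that the outputs of the combined rule satisfy, for every $x_1^T$,

$$\sum_{t=1}^T\big(1-q_t(x_t)\big)\le L(W)+C\sqrt{AnT}.\tag{10}$$

Now put $x_1^T=X_1^T$. By stationarity and Step 5, the left side has expectation $TP_e(g^*)$. Also $EL(W)\le TP_{\min}(S_W)$, since the optimal rule based on $S_W$ makes at least $L(W)$ errors on every path. This proves part 1.

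Averaging over $W=W(Y)$ proves part 2, and Lemma 1 then gives part 3. ∎

### A family of hard sources

The letters are pairs $X_t=(U_t,V_t)\in\{0,1\}\times\mathbb Z_B$. Fix a large integer $\ell$, an integer $p\le\ell$, and numbers $0<\lambda<1$ and $0<\varepsilon\le1/2$. Put $M=2^{\ell-1}$.

The process $V$ is stationary and autonomous. With probability $1-\lambda$ it copies, so that $V_{t+1}=V_{t+1-p}$. Otherwise $V_{t+1}$ is *redrawn* uniformly. When $B=1$, the process $V$ plays no role.

Let $w_t=X_{t-\ell+2}^t$ be the window of the last $\ell-1$ letters. Call it *marked* if its $U$-part contains $0^\sigma$, where $\sigma=\lceil\log_2(2\ell)\rceil$. For a function $\theta$ from windows to bits, let

$$U_{t+1}=U_{t+1-\ell}\oplus\theta(w_t)\oplus Z_{t+1}.\tag{11}$$

Given $V$ and the past, the bit $Z_{t+1}$ is fair if $w_t$ is marked. Otherwise it equals $0$ with probability $(1+\varepsilon)/2$.

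For each fixed window, the kernel from $U_{t+1-\ell}$ to $U_{t+1}$ is symmetric. So (11) preserves the uniform law on $\ell$-blocks of $U$, whatever the path of $V$. We obtain a stationary Markov source of order $\ell$ with positive transition probabilities, in which every $\ell$-block of $U$ is uniform given all of $V$. In particular,

$$\Pr[w_0\text{ is marked}]\le\ell2^{-\sigma}\le1/2.$$

From any state, $U$ emits $0^\sigma$ with probability at least $4^{-\sigma}\ge1/(16\ell^2)$, and the next $\ell-\sigma$ bits are then fair. This is a Doeblin condition. Given $V$, the laws of the $\ell$-block of $U$ after $j$ steps from any two initial blocks are therefore within

$$\big(1-1/(16\ell^2)\big)^{\lfloor j/\ell\rfloor}\tag{12}$$

in total variation.

Define $\Gamma(J)=\max_\theta\sum_{j=1}^J\Pr_\theta[w_j=w_0]$.

**Lemma A5** *If $B=1$, then $\Gamma(J)\le C+J/M$. If $B\ge2$ and $p$ is prime, then*

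$$\Gamma(J)\le C+\frac J{MB^{p-1}}+\frac4{\lambda pM}.$$

For $B=1$, an occupancy bound of this kind also follows from Skórski [16]. We give a direct proof.

**Proof:** Condition on $V$. Each new bit of $U$ takes a prescribed value with probability at most $3/4$. So the $U$-parts of $w_j$ and $w_0$ agree with probability at most $1/M+\eta_j$, where $\eta_j$ is the smaller of $(3/4)^{\min\{j,\ell-1\}}$ and (12). Splitting the sum at $j=\ell^4$ gives

$$\sum_j\eta_j\le3+\ell^4(3/4)^{\ell-1}+16\ell^3e^{-\ell/16}\le C.$$

This settles the case $B=1$.

For $B\ge2$, agreement also requires $V_{t+j}=V_t$ for $2-p\le t\le0$. The $p$ residue classes of $V$ are independent, and the law of each is invariant under adding a constant. If $p\nmid j$, these $p-1$ equations link the classes along a path, since $p$ is prime. They then hold with probability $B^{-(p-1)}$.

If $j=qp$, they hold with probability

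$$\big(B^{-1}+(1-B^{-1})(1-\lambda)^q\big)^{p-1}=E(1-\lambda)^{qI},$$

where $I$ is binomial with parameters $p-1$ and $1-B^{-1}$. The event $I=0$ contributes $B^{-(p-1)}$ for each $q$. The remainder, summed over $q\ge1$, is at most

$$E\frac{\mathbf 1\{I\ge1\}}{\lambda I}\le\frac2\lambda E\frac1{I+1}\le\frac4{\lambda p}.$$

Thus the $V$-parts agree for at most $JB^{-(p-1)}+4/(\lambda p)$ values of $j\le J$ in expectation, and the lemma follows. ∎

**Lemma A6** *Let $N\ge\ell$. For every predictor $\hat U$ of $U_1$ from $X_{-N}^0$, there is a $\theta$ with*

$$\Pr_\theta[\hat U\ne U_1]\ge\tfrac12-\varepsilon^2\sqrt{\Gamma(N)}.$$

**Proof:** We use Assouad's method [17, Chapter 2]. With $h=(-1)^{\hat U\oplus U_{1-\ell}}$,

$$\Pr_\theta[\hat U=U_1]-\frac12=\frac\varepsilon2\sum_{w\text{ unmarked}}\Pr[w_0=w]\,(-1)^{\theta(w)}E_\theta[h\mid w_0=w].\tag{13}$$

The law of $(V,U_{1-\ell}^0)$ does not depend on $\theta$. Given this pair, the earlier bits are generated backwards by (11), solved for $U_{t+1-\ell}$, with the same noise law. This holds because the kernels are symmetric and the blocks are uniform.

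Flipping $\theta(w)$ changes a backward step only when its window is $w$. Such a step has divergence $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$. So, conditionally on $w_0=w$, the two laws of the data have divergence at most $4\varepsilon^2\Gamma_\theta(w)$, where

$$\Gamma_\theta(w)=\sum_{j=1}^N\Pr_\theta[w_{-j}=w\mid w_0=w].$$

Average (13) over uniform $\theta$, pairing each $\theta$ with its flip at $w$. By Pinsker's inequality, the average of $(-1)^{\theta(w)}E_\theta[h\mid w_0=w]$ is at most the average of $\sqrt{2\varepsilon^2\Gamma_\theta(w)}$. Jensen's inequality now bounds the average of (13) by $\varepsilon^2\sqrt{\Gamma(N)/2}$. ∎

A predictor that knows $\theta$ and sees a suffix $S$ of the past can guess $U_{1-\ell}\oplus\theta(w_0)$ when $|S|\ge\ell$, and toss a coin otherwise. Its error on $U_1$ is

$$\tfrac12-\tfrac\varepsilon2\Pr[\,|S|\ge\ell,\ w_0\text{ unmarked}\,].\tag{14}$$

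Randomized rules may be used to bound $P_{\min}$ from above, since randomization does not lower a Bayes error.

### Proof of Theorem 2

*Part 1.* Take $B=1$ and the largest $\ell$ with $2^\ell\le n/8$, so that $M>n/32$. By (3), $\Pr[|S_n|<\ell]\le1/4$. For $S=S_n$, the probability in (14) is therefore at least $1/4$.

For $S=S_{W(Y)}$, we have $|S|\ge\ell$ whenever $w_0$ occurs in $Y$. Let $N_w$ count the occurrences of $w$ among the first $M$ windows of $Y$. Then $EN_w=1$ and

$$\sum_wEN_w^2\le M(1+2\Gamma(M))\le CM.$$

By the Cauchy–Schwarz inequality,

$$\sum_{w\text{ unmarked}}\Pr[N_w>0]\ge\frac{(M/2)^2}{CM}.$$

Since $w_0$ is uniform and independent of $Y$, the probability in (14) is again at least an absolute constant.

Thus both benchmarks are at most $1/2-c\varepsilon$ for every $\theta$. By Lemmas A5 and A6, some $\theta$ has $P_e(g)\ge1/2-C\varepsilon^2\sqrt{N/n}$. Take $\varepsilon$ to be a sufficiently small constant multiple of $\sqrt{n/N}$.

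*Part 2.* We first record bounds that will also be used for Theorem 3. Let $B\ge2$, let $p$ be a large prime and let $\gamma\ge1$ be an integer. Set

$$\ell=p+2\gamma,\qquad\lambda=\frac1{256pM}.$$

If $\ell\le N\le MB^{p-1}$, Lemma A5 gives $\Gamma(N)\le C$. By Lemma A6 there is then an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every predictor, some $\theta$ has

$$\Pr_\theta[\hat U\ne U_1]\ge1/2-\varepsilon/32.\tag{15}$$

Next, suppose that $i\le\ell\le pq$ and $2pq\le n$. Apply (3) to the $i$-blocks of $U$ that end at times $0,-p,\ldots,-qp$. The corresponding blocks of $V$ all agree unless there is a redraw in the last $2pq$ steps. Hence

$$\Pr[|S_n|<i]\le2^i/q+2\lambda pq.$$

Take $(i,q)=(\ell,16M)$, and then $(i,q)=(p+1,2^{p+\gamma})$. For every $\theta$ and every $n\ge32pM$ we obtain

$$\Pr[\,|S_n|\ge\ell,\ w_0\text{ unmarked}\,]\ge\tfrac14,\qquad\Pr[\,|S_n|\le p\,]+\lambda\le4\cdot2^{-\gamma}.\tag{16}$$

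Predict $U_1$ as in (14), and predict $V_1=V_{1-p}$ whenever that letter is visible. Then

$$P_n^{\rm self}\le1/2-\varepsilon/8+4\cdot2^{-\gamma}.$$

Now take $B=A/2$. Fix $\varepsilon\le\varepsilon_0$ with $\log_A(1+\varepsilon)<\delta$, and fix $\gamma$ with $4\cdot2^{-\gamma}\le\varepsilon/32$. Let $N=MB^{p-1}$, with $p$ running through the large primes. Then $\ell=O(\log N)$ and $M=O(N^{\log_A2})$, so $32pM\le N^{2/3}$. By (15), the excess error is at least $\varepsilon/16$ for all $n\ge N^{2/3}$. Condition (2) holds with $\alpha=\log_A\frac2{1+\varepsilon}$.

It remains to bound $\beta$. Start two copies of the source from arbitrary states, and give them the same redraws. After $p\lceil\lambda^{-1}\ln(2pN)\rceil+\ell$ steps their $V$-blocks agree, except with probability $1/(2N)$. By (12), another $\ell\lceil16\ell^2\ln(2N)\rceil$ steps couple their $U$-blocks, except with probability $1/(2N)$.

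So $\beta(\tau)\le1/N$ for some $\tau=O(M\log^3N)$. This $\tau$ is $o(N^{\alpha+\delta})$, because $\alpha+\delta>\log_A2$. Since $\beta$ is nonincreasing, the proof is complete. ∎

### Proof of Theorem 3

*Upper bound.* We may assume $N\ge\max\{n^2,A^4\}$. Put $i=\lfloor\frac12\log_AN\rfloor$. Write $S_n(t)$ for the statistic $S_n$ computed at time $t$. It is available from the data for $n-N\le t\le0$, that is, at no fewer than $N/2$ times. We use one of two rules, according to the length of $S_n$.

Suppose $|S_n|<i$. There are fewer than $\sqrt N$ words of length below $i$. For each of them, run exponential weighting over the $A$ letters, with $\eta=N^{-1/4}$, on the times when $S_n(t)$ equals that word. Start at a uniformly chosen available time, as in Step 5. By (4) and stationarity,

$$\Pr[\text{error},\ |S_n|<i]\le P_n^{\rm self}+C_AN^{-1/4}.$$

Suppose $|S_n|\ge i$. Here we use the classical halving rule [15]. Draw $J$ uniformly from $\{0,\ldots,i-1\}$. Call a lag $h\in\{1,\ldots,n\}$ *alive* if the last $J$ letters repeat at lag $h$. Predict the most frequent value of $X_{1-h}$ among the alive lags.

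By stationarity, $i\Pr[\text{error},\ |S_n|\ge i]$ is the expected number of $t\in\{0,\ldots,i-1\}$ such that $|S_n(t)|\ge i$ and the rule with $J=t$ mispredicts $X_{t+1}$. At the last $t$ in this range with $|S_n(t)|\ge i$, some lag is still alive. Every earlier error has at least halved the set of alive lags. Hence

$$\Pr[\text{error},\ |S_n|\ge i]\le(1+\log_2n)/i.$$

Adding the two estimates proves the upper bound.

*Lower bound.* Choose a prime $p$ between $\frac1{10}\log_2n$ and $\frac15\log_2n$. Use the sources of (15) and (16), with

$$\varepsilon=\varepsilon_0,\qquad\gamma=p,\qquad B=2^r,\qquad r=\left\lceil\frac{\log_2N}{p-1}\right\rceil.$$

Put $n'=32pM$. We have $N\le MB^{p-1}$ and $M\le n^{3/5}$. For large $N$ we also have $r+1\le n^{1/20}$, and so $(r+1)(n'+2)\le n$.

Spell each letter $(U_t,V_t)$ with $r+1$ symbols: first $U_t\in\{0,1\}$, and then the bits of $V_t$ written in the symbols $\{2,3\}$. A uniform random shift gives a stationary source on four symbols.

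With probability $1/(r+1)$, the next symbol is a $U$-symbol. The observed data are then a function of the preceding $N+1$ original letters. By (15), for every predictor $g$ some $\theta$ has

$$P_e(g)\ge\frac{1/2-\varepsilon/32}{r+1}.$$

For the benchmark, let the next symbol belong to $X_1$, and let $S_{n'}(t)$ refer to the original source. Consider the event $|S_{n'}(0)|>p$ if the next symbol is $U_1$, and the event $|S_{n'}(1)|>p$ otherwise. On this event, the longest match of the spelled source within $n$ symbols contains all of $X_{1-p}^0$ and the observed part of $X_1$. It therefore reveals both the shift and $V_{1-p}$.

Predict the bits of $V_1$ by copying $V_{1-p}$. Predict $U_1$ as in (14), noting that the spelled match contains $X_{1-\ell}^0$ whenever $|S_{n'}(0)|\ge\ell$. By (16), the spelled source has

$$P_n^{\rm self}\le\frac{1/2-\varepsilon/8}{r+1}+4\cdot2^{-p}.$$

Since $2^{-p}\le n^{-1/10}=o(1/(r+1))$, the excess error is at least $\varepsilon/(16(r+1))$ for large $N$. This is at least $c\log n/\log N$. ∎

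## Concluding Remarks

Inequality (10) holds for every individual sequence. In Theorem 1(1), stationarity is used only to turn an average over time into the error of a single prediction. The reference text may thus be any text of length $n$, even one chosen with full knowledge of the source.

The two benchmarks of [1] differ sharply once mixing is dropped. For a fixed alphabet, coming within $\varepsilon$ of $P_n^{\rm ind}$ on all stationary sources takes $\Theta(n/\varepsilon^2)$ letters. In the range of Theorem 3, doing the same for $P_n^{\rm self}$ takes $n^{\Theta(1/\varepsilon)}$ letters.

We have not determined the optimal dependence on $A$ in Theorem 1, and the lower bound of Theorem 3 is proved only for $A\ge4$.
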